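# Cumulative Iteratively Reweighted Least Squares: A Convergence Criterion with Application to Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Masák (2017) computes sparse principal components by iteratively reweighted least squares (IRLS). His convergence proof covers weights computed from one iterate, whereas his implementation multiplies the weights of several consecutive iterations. We ask which ways of multiplying past weights preserve convergence. For all non-increasing, exponentially decaying sequences of exponents, the answer is decided by the signs of the coefficients of one Laurent series. If none is negative, the convergence guarantee of IRLS holds for all data. Otherwise, the algorithm with its default initialization approaches a non-trivial cycle on an open set of data. In particular, the product of the last $m$ weights can cycle for every $m\ge2$, and a geometric mean of two weights can cycle on a strictly convex problem. Exponential forgetting, which can target the same objectives, never cycles.

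**Keywords:** IRLS, penalized least squares, memory kernel, periodic orbit, sparse principal components

**JEL code:** C38, C61

## INTRODUCTION

IRLS replaces a sparsity-inducing penalty by a sequence of weighted ridge penalties. Its analysis usually rests on majorization: the weights computed from the current iterate define a quadratic upper bound of the objective, so the objective cannot increase.

Masák (2017) used IRLS with a logarithmic penalty in the sparse principal component analysis (SPCA) of Zou et al. (2006). He proved that the steps of the regression algorithm tend to zero and that its limit points are stationary. In his Section 1.4.2, however, he turns to a "cumulative version", which multiplies the weights from the last few steps. Majorization is then lost. It is natural to ask what this version minimizes and whether it still converges.

Our answer has two parts. After identifying the objective (Section 1.2), we give a condition on the memory under which majorization is recovered after summation over the iterations. This yields convergence (Section 1.3). Second, we show that whenever the condition fails, the algorithm can be caught by a cycle that survives perturbations of the data, also within SPCA (Section 1.4).

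In Section 2, we evaluate the condition for every finite memory and for exponential forgetting, and we exhibit a cycle with eight regressors. The longer proofs are given in the Appendix.

## 1 METHODS

### 1.1 Notation

The data are $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^n$. We write $\mathbb Z_N$ for the integers modulo $N$, and identify $N$-periodic sequences with vectors indexed by $\mathbb Z_N$. The indicator of an index $k$, on $\mathbb Z$ or $\mathbb Z_N$, is $e_k$. Positive constants $c,C$ may change from line to line.

### 1.2 Cumulative reweighting

A *kernel* is a sequence $a_1\ge a_2\ge\dots\ge0$ with $a_1>0$ and $a_i\le C\theta^i$ for some $\theta\in(0,1)$. A *schedule* is a sequence $\delta_1\ge\delta_2\ge\dots$ with limit $\delta_\star>0$. Given $\lambda>0$, the cumulative algorithm computes, for $l=1,2,\dots$,

$$w_j^{(l)}=\prod_{i=1}^{l-1}\big((\beta_j^{(l-i)})^2+\delta_{l-i}\big)^{-a_i},\tag{1}$$

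$$\boldsymbol\beta^{(l)}=\arg\min_{\boldsymbol\beta\in\mathbb R^p}\ \|\mathbf Y-\mathbf X\boldsymbol\beta\|_2^2+\lambda\sum_{j=1}^pw_j^{(l)}\beta_j^2.\tag{2}$$

The first weights equal one, as in the default of Masák (2017). His Algorithm 1 has the kernel $(1,0,0,\dots)$. We read his verbal description of the cumulative version as the *window* $a_1=\dots=a_m=1$, $a_{m+1}=0$. We study the recursion without a stopping rule.

Put $\alpha=\sum_ia_i$ and

$$f(\boldsymbol\beta|\delta)=\|\mathbf Y-\mathbf X\boldsymbol\beta\|_2^2+\lambda\sum_{j=1}^p\phi(\beta_j^2+\delta),\qquad\phi(s)=\int_1^st^{-\alpha}\,dt.$$

If the iterates converge to $\boldsymbol\beta$, the weights tend to $\phi'(\beta_j^2+\delta_\star)$, so $\boldsymbol\beta$ is stationary for $f(\cdot|\delta_\star)$. The penalty is a smoothed lasso for $\alpha=1/2$, logarithmic for $\alpha=1$, and bounded for $\alpha>1$.

The objective depends on the kernel only through $\alpha$. Convergence will depend on

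$$\Pi(z)=\frac{z-A(z)}{1-A(z)}=1-\frac{1-z}{1-A(z)},\qquad A(z)=\sum_{i\ge1}a_iz^i.$$

For $|z|=1$, $z\ne1$, the number

$$z^{-1}(1-z)(1-A(z))=z^{-1}-(1+a_1)+\sum_{i\ge1}(a_i-a_{i+1})z^i$$

has negative real part. Thus the only possible zero of $1-A$ on the unit circle is $z=1$, and it is simple because $A'(1)>0$. Hence $\Pi$ has a Laurent expansion $\sum_{k\in\mathbb Z}\pi_kz^k$ near the unit circle, with exponentially decaying coefficients. Setting $a_k=0$ for $k\le0$, we have

$$\pi_k=\sum_{i\ge1}a_i\pi_{k-i}+\mathbb 1\{k=1\}-a_k.\tag{3}$$

We call the kernel **admissible** if $\pi_k\ge0$ for all $k\in\mathbb Z$.

### 1.3 Convergence for admissible kernels

For a bounded sequence $u$, write $(Au)_l=\sum_ia_iu_{l-i}$. The next inequality takes the place of majorization.

**Lemma 1.** *Let the kernel be admissible. Let $(s_l)_{l\in\mathbb Z}$ be positive, equal to $s_-$ for all sufficiently negative $l$ and to $s_+$ for all sufficiently large $l$. Then*

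$$\sum_{l\in\mathbb Z}(s_l-s_{l-1})\prod_{i\ge1}s_{l-i}^{-a_i}\ \ge\ \phi(s_+)-\phi(s_-).$$

*Proof.* Put $u=\log s$ and $v=u-Au$. Since $z-A=\Pi\cdot(1-A)$, the $l$-th summand equals $e^{v_l}-\exp(\sum_k\pi_kv_{l-k})$. The number $q=1-\Pi(1)$ is $0$ if $\alpha\ne1$ and $1/A'(1)$ if $\alpha=1$. Apply Jensen's inequality, placing the mass $q$ at zero, and use $e^{v_l}-1\ge v_l$. The summand is then at least

$$\sum_k\pi_k\big(e^{v_l}-e^{v_{l-k}}\big)+qv_l.$$

Summed over $l$, the first term telescopes to $\Pi'(1)(s_+^{1-\alpha}-s_-^{1-\alpha})$. If $\alpha\ne1$, this is the claim, because $\Pi'(1)=1/(1-\alpha)$. If $\alpha=1$, it vanishes, and $q\sum_lv_l=qA'(1)\log(s_+/s_-)=\log(s_+/s_-)$. ∎

**Proposition 2.** *Let the kernel be admissible. For all data, all $\lambda>0$ and every schedule, the sequence (1)–(2) has the following properties.*

*(a) It is bounded, $\sum_l\|\boldsymbol\beta^{(l+1)}-\boldsymbol\beta^{(l)}\|_2^2<\infty$, and all its limit points are stationary for $f(\cdot|\delta_\star)$.*

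*(b) If the schedule is eventually constant, then $\sum_l\|\boldsymbol\beta^{(l+1)}-\boldsymbol\beta^{(l)}\|_2<\infty$, so the whole sequence converges.*

The default schedule of Masák (2017) is eventually constant. The proof is in the Appendix.

### 1.4 Cycles for all other kernels

**Proposition 3.** *Suppose the kernel is not admissible. Then, for every sufficiently large $N$, every $\lambda>0$ and every schedule, there are $p$ and a non-empty open set of data $(\mathbf X,\mathbf Y)\in\mathbb R^{p\times p}\times\mathbb R^p$ with the following property. For each data set in it, there is a sequence $\bar{\boldsymbol\beta}^{(l)}$ of minimal period $N$ such that the iterates (1)–(2) satisfy $\boldsymbol\beta^{(l)}-\bar{\boldsymbol\beta}^{(l)}\to\mathbf 0$.*

Thus **the steps of the cumulative algorithm tend to zero for all data if and only if the kernel is admissible.**

In SPCA the response is not arbitrary. The IRLS-S-PCA algorithm of Masák (2017) starts from the ordinary loadings, so its first regression has $\mathbf Y=\mathbf X\mathbf v_1$, where $\mathbf v_1$ is the leading unit eigenvector of $\mathbf X^\top\mathbf X$. This restriction does not prevent cycling.

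**Corollary 4.** *In the setting of Proposition 3, there are $\rho>0$ and a non-empty open subset of the column-centered $(p+1)\times p$ matrices on which the same conclusion holds with $\mathbf Y=\mathbf X\mathbf v_1$ and the schedule $\rho^2\delta_l$.*

Both statements are proved in the Appendix.

### 1.5 Connections to previous work

For the kernel $(1,0,0,\dots)$, Proposition 2(a) is contained in Proposition 3 of Masák (2017) and its proof. Much more is known about reweighting without memory, including whole-sequence convergence (Ochs et al., 2015) and rates in sparse recovery (Daubechies et al., 2010; Kümmerle et al., 2021). These analyses use descent at each step. Aravkin et al. (2019) found a failure of IRLS caused by its smoothing rule, but their iterates converge, to a wrong point.

Accumulating weights by multiplication goes back to Lawson (1961), and cumulative weights are also used in image reconstruction (Okunola et al., 2026). We know of no earlier convergence criterion for the family (1)–(2).

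Several ideas in our proofs come from elsewhere. Inequalities that hold only after summation along a trajectory are central to Lessard et al. (2016). Goujaud et al. (2023) refute convergence of first-order methods by fitting a problem to a prescribed cycle. They note that a method might admit neither a cycle nor a convergence certificate, a gap that does not occur for our family. Lemma 1 is related in spirit to the convexity inequalities for Volterra kernels (Zacher, 2008), although our sequence $\pi$ may involve future indices. The last step in the proof of Proposition 2(b) adapts the Łojasiewicz argument of Absil et al. (2005).

## 2 EXAMPLES

### 2.1 Finite memory

A kernel has length $m$ if $a_m>0=a_{m+1}$. Define $g_0=1$ and $g_k=\sum_{i=1}^ka_ig_{k-i}$.

**Proposition 5.** *A kernel of length $m\ge2$ is admissible if and only if $\alpha<1$ and $g_0\ge g_1\ge\dots\ge g_m$.*

*Proof.* If $\alpha<1$, then $1/(1-A)=\sum_{k\ge0}g_kz^k$ on the unit circle. So $\pi_k=0$ for $k\le0$ and $\pi_k=g_{k-1}-g_k$ for $k\ge1$. By (3), non-negativity of $\pi_1,\dots,\pi_m$ propagates to all larger indices.

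Suppose that $\alpha\ge1$ and the kernel is admissible. Summing (3) over $k>m$ gives

$$\sum_{k>m}\pi_k\ge\alpha\sum_{k>m}\pi_k+a_m(\pi_1+\dots+\pi_m),$$

so $\pi_1=\dots=\pi_m=0$. Now (3) with $k=m$ gives $\pi_0=1$. Then (3) with $k=1$ gives $\pi_1\ge1$, a contradiction. ∎

Consequently, for the logarithmic and bounded penalties, every kernel of finite length $m\ge2$ can cycle. This includes all windows of such length.

Convexity does not help. The kernel $(\frac14,\frac14,0,\dots)$ takes the geometric mean of the last two lasso weights, and its objective is strictly convex. Yet $g_2=5/16>g_1=1/4$, so Proposition 3 applies.

### 2.2 Exponential forgetting

For $a>0$ and $0\le\gamma<1$, the kernel $a_i=a\gamma^{i-1}$ corresponds to the update

$$w_j^{(l+1)}=\frac{(w_j^{(l)})^\gamma}{\big((\beta_j^{(l)})^2+\delta_l\big)^a}.\tag{4}$$

With $\kappa=a+\gamma$, direct calculation gives

$$\Pi(z)=\frac z\kappa\Big(\gamma+a\,\frac{1-\kappa}{1-\kappa z}\Big).$$

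On the unit circle, the last fraction equals $(1-\kappa)\sum_{k\ge0}(\kappa z)^k$ if $\kappa<1$, zero if $\kappa=1$, and $(\kappa-1)\sum_{k\ge1}(\kappa z)^{-k}$ if $\kappa>1$. Hence all these kernels are admissible.

The choice $a=1$, $\gamma=1-1/m$ has $\alpha=m$. It therefore has the same objective as the window of length $m$, and it is covered by Proposition 2.

### 2.3 An attracting cycle with eight regressors

Take the window of length two, a constant schedule $\delta$, and $\lambda=\delta$. In this example we prescribe the two initial iterates.

Consider 4-periodic sequences $(b_1,b_2,b_3,b_4)=(1,d,B,0)$. We use one with $(d,B)=(1/3,3)$ and one with parameters $(d',B')$, where $B'$ is large. Each supplies four coordinates $b_{l+1},\dots,b_{l+4}$ of $\boldsymbol\beta^{(l)}\in\mathbb R^8$.

Put $y_j^{(l)}=\lambda w_j^{(l)}\beta_j^{(l)}$ and $S_k=\langle\mathbf y^{(l)},\boldsymbol\beta^{(l+k)}\rangle$. As $\delta\to0$, the values of $\lambda w$ at the four phases tend to $(B^{-2},1,0,0)$. In this limit, each sequence contributes

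$$\big(B^{-2}+d^2,\ d(B^{-2}+B),\ B^{-1},\ d\big)$$

to $(S_0,S_1,S_2,S_3)$. For small $\delta$ we can therefore choose $d'$ near $-\frac{19}{27}(B'^{-2}+B'-1)^{-1}$ so that $S_1=S_3$. Then $(S_0,\dots,S_3)$ is close to $(\frac29,\frac13,\frac13,\frac13)$.

On the span of the differences of the iterates, define

$$\mathbf G\sum_k\xi_k\boldsymbol\beta^{(k)}=-\sum_k\xi_k\mathbf y^{(k)},\qquad\sum_k\xi_k=0.$$

The associated form $-\sum_{k,l}S_{k-l}\xi_l\xi'_k$ is symmetric and close to $\frac19\langle\xi,\xi'\rangle$. In particular, the four iterates are affinely independent, so $\mathbf G$ is well defined. Complete $\mathbf G$ to a symmetric matrix with the block $\tau\mathbf I$ on the orthogonal complement. It is positive definite for large $\tau$. Choose data with $\mathbf X^\top\mathbf X=\mathbf G$ and $\mathbf X^\top\mathbf Y=\mathbf G\boldsymbol\beta^{(l)}+\mathbf y^{(l)}$, which does not depend on $l$. Then $\boldsymbol\beta^{(l)}$ is an exact 4-cycle.

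To check stability, linearize the normal equations and let $\tau\to\infty$, then $\delta\to0$, then $B'\to\infty$. Perturbations take the form $\sum_{k=0}^3\xi_k\boldsymbol\beta^{(l+k)}$ with $\sum_k\xi_k=0$. In the limit, the second sequence only enforces $\xi_1=0$ and adds $\xi_2^2$ to the quadratic form. The phases 1 and 3 of the first sequence are perturbed by $P=2\xi_2-\xi_3$ and $Q=-2\xi_2-\frac83\xi_3$, and

$$\begin{pmatrix}16&-3\\-3&7\end{pmatrix}\begin{pmatrix}\xi_2^{(l)}\\\xi_3^{(l)}\end{pmatrix}=2P^{(l-1)}\begin{pmatrix}-1\\2\end{pmatrix}+\frac23Q^{(l-2)}\begin{pmatrix}2\\-1\end{pmatrix}.$$

The lag polynomial of this recursion is $927+558z-28z^2+264z^3$. It has no zero with $|z|\le1$, since $558+28+264<927$. By continuity, the cycle is locally attracting for suitable finite $B',\tau$ and positive $\delta$.

## DISCUSSION AND CONCLUSION

Multiplying past weights has two separate effects. The sum of the exponents determines the penalty, and the signs of the coefficients $\pi_k$ determine whether convergence can be guaranteed. For IRLS-S-PCA, replacing the window by (4) keeps the objective of the inner loop and restores the guarantee.

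The negative results concern the worst case. The designs we construct are ill-conditioned, and Proposition 3 gives no useful bound on $p$. We make no claim that cycles are frequent in real data, or about the outer loop of SPCA. The smallest dimension in which a window can cycle remains open.

## References

ABSIL, P.-A., MAHONY, R., ANDREWS, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005, 16(2), pp. 531–547.

ARAVKIN, A., BURKE, J., HE, D. *IRLS for sparse recovery revisited: Examples of failure and a remedy*. arXiv:1910.07095, 2019.

BEN-TAL, A. AND TEBOULLE, M. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 1990, 139, pp. 165–170.

DAUBECHIES, I., DEVORE, R., FORNASIER, M., GÜNTÜRK, C. S. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 2010, 63(1), pp. 1–38.

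GOUJAUD, B., DIEULEVEUT, A., TAYLOR, A. *Counter-examples in first-order optimization: a constructive approach*. arXiv:2303.10503, 2023.

KÜMMERLE, C., MAYRINK VERDUN, C., STÖGER, D. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *Advances in Neural Information Processing Systems*, 2021, 34.

LAWSON, C. L. *Contributions to the theory of linear least maximum approximation*. [PhD dissertation] UCLA, 1961.

LESSARD, L., RECHT, B., PACKARD, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016, 26(1), pp. 57–95.

MASÁK, T. Iteratively reweighted least squares algorithm for sparse principal component analysis with application to voting records. *Statistika*, 2017, 97(3).

OCHS, P., DOSOVITSKIY, A., BROX, T., POCK, T. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM Journal on Imaging Sciences*, 2015, 8(1), pp. 331–372.

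OKUNOLA, T., PASHA, M., KILMER, M. E. *An efficient cumulative edge-detection method for image reconstruction*. arXiv:2603.15151, 2026.

ZACHER, R. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. *Journal of Mathematical Analysis and Applications*, 2008, 348(1), pp. 137–149.

ZOU, H., HASTIE, T., TIBSHIRANI, R. Sparse principal component analysis. *Journal of Computational and Graphical Statistics*, 2006, 15(2), pp. 265–286.

## APPENDIX

### A.1 Proof of Proposition 2

A weighted least squares solution of a linear system of full column rank is a convex combination of the solutions of its non-singular square subsystems (Ben-Tal and Teboulle, 1990). Apply this to the stacked system $\mathbf X\boldsymbol\beta=\mathbf Y$, $\boldsymbol\beta=\mathbf 0$. The subsystem solutions do not depend on the weights, so the iterates are bounded. Hence the numbers $s_j^{(l)}=(\beta_j^{(l)})^2+\delta_l$ and all weights stay in a compact subset of $(0,\infty)$.

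Set $s_j^{(l)}=1$ for $l\le0$. Put $\Delta_1=0$, $\Delta_l=\|\boldsymbol\beta^{(l)}-\boldsymbol\beta^{(l-1)}\|_2$ for $l\ge2$, and

$$\eta_l=\Delta_l+\|\mathbf s^{(l)}-\mathbf s^{(l-1)}\|_2,\qquad D_k=\sum_{t=1}^k\theta^{k-t}\eta_t,\qquad F_k=f(\boldsymbol\beta^{(k)}|\delta_k).$$

Fix $k\ge1$. For $l\ge k$, let $\tilde{\mathbf w}^{(l)}$ be obtained from $w_j^{(l)}=\prod_{i\ge1}(s_j^{(l-i)})^{-a_i}$ by replacing every $\mathbf s^{(t)}$, $t<k$, with $\mathbf s^{(k)}$. Then

$$\|\mathbf w^{(l)}-\tilde{\mathbf w}^{(l)}\|_2\le C\sum_{t<k}\theta^{l-t}\|\mathbf s^{(t)}-\mathbf s^{(k)}\|_2\le C\theta^{l-k}D_k.\tag{5}$$

Since $\tilde w_j^{(k)}=\phi'(s_j^{(k)})$, the normal equations of (2) give

$$\|\nabla f(\boldsymbol\beta^{(k)}|\delta_k)\|_2\le CD_k.\tag{6}$$

Write $L_l=\|\mathbf Y-\mathbf X\boldsymbol\beta^{(l)}\|_2^2$. The problems (2) are uniformly strongly convex and $\delta_l\le\delta_{l-1}$, so for $l\ge2$,

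$$L_l-L_{l-1}+\lambda\sum_jw_j^{(l)}\big(s_j^{(l)}-s_j^{(l-1)}\big)\le-c\Delta_l^2.$$

Sum over $k<l\le k'$ and replace $\mathbf w$ by $\tilde{\mathbf w}$ using (5). Apply Lemma 1 to each coordinate of $\mathbf s^{(k)},\dots,\mathbf s^{(k')}$, extended by constants on both sides. This yields

$$F_{k'}-F_k+c\sum_{l=k+1}^{k'}\Delta_l^2\le CD_k\sum_{l>k}\theta^{l-k}\eta_l.\tag{7}$$

The sequences $F_k$ and $\eta_l$ are bounded, so $\sum_l\Delta_l^2<\infty$. Thus $\eta_l\to0$ and $D_k\to0$, and (6) proves (a).

For (b), we have $\eta_l\le C\Delta_l$ for large $l$. Let $k'\to\infty$ in (7) along a subsequence converging to a limit point $\boldsymbol\beta^\star$. The Cauchy–Schwarz and Young inequalities give, for large $k$,

$$c\sum_{l>k}\eta_l^2\le F_k-f(\boldsymbol\beta^\star|\delta_\star)+CD_k^2.\tag{8}$$

As this holds for every limit point, $f(\cdot|\delta_\star)$ takes a single value $f^\star$ on the compact set of limit points.

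The Łojasiewicz inequality (see Absil et al., 2005) states that, near a stationary point with value $f^\star$, a real-analytic function satisfies $|f-f^\star|\le C\|\nabla f\|_2^q$ for some $q\in(1,2]$. A finite cover of the limit set and (6) give $|F_k-f^\star|\le CD_k^q$ for one such $q$ and all large $k$. By the definition of $D_l$ and (8),

$$Z_k:=\sum_{l\ge k}D_l^2\le C\Big(D_k^2+\sum_{l>k}\eta_l^2\Big)\le CD_k^q.$$

Whenever $Z_k>0$, concavity now gives

$$Z_k^{1-1/q}-Z_{k+1}^{1-1/q}\ge(1-1/q)Z_k^{-1/q}D_k^2\ge cD_k.$$

Hence $\sum_k\Delta_k\le\sum_kD_k<\infty$. ∎

### A.2 Two lemmas

**Lemma 6.** *If the kernel is not admissible, the following holds for all large $N$. For any distinct $l,k\in\mathbb Z_N$, there is an $N$-periodic sequence $u$ such that $u_k>u_l$ and $u-Au$ attains its maximum at $l$.*

*Proof.* Since $1-A$ does not vanish at roots of unity other than 1, there is an $N$-periodic $h$ with $h-Ah=1/N-e_0$. The right-hand side is maximal at every non-zero residue. We can take a shift of $h$ for $u$, provided that for each $k\not\equiv0$ some $l\not\equiv0$ satisfies $h_{l+k}>h_l$.

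Suppose this fails for infinitely many $N$, with $k=k_N\in(-N/2,N/2]$. The sequence $\sigma^N_l=h_l-h_{l+k}$ is non-negative for $l\not\equiv0$, sums to zero over a period, and satisfies $\sigma^N-A\sigma^N=e_{-k}-e_0$. The identity $z-1=(\Pi-1)(1-A)$ gives

$$\sum_{l\in\mathbb Z_N}|h_{l-1}-h_l|\le2\|\pi-e_0\|_1.$$

So $\sum_{l\in\mathbb Z_N}|\sigma_l^N|=2|\sigma_0^N|$ is bounded in $N$.

Pass to a subsequence along which $\sigma^N\to\sigma$ pointwise on $\mathbb Z$, and either $k$ is constant or $|k|\to\infty$. Then $\sigma$ is summable and $\sigma_l\ge0$ for $l\ne0$. By Fatou's lemma, $S(z)=\sum_l\sigma_lz^l$ satisfies $S(1)\le0$. By dominated convergence, $(1-A)S$ equals $z^{-k}-1$ if $k$ is constant, and $-1$ otherwise. Each case is contradictory.

- If $|k|\to\infty$, then $(1-\alpha)S(1)=-1$ forces $\alpha<1$. Expanding $S=-1/(1-A)$ gives $\sigma_1=-a_1<0$.
- If $k=-1$, then $S=\Pi-1$, so $\pi_l\ge0$ for $l\ne0$. By (3) also $\pi_0\ge0$, and the kernel is admissible.
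- If $k=1$, comparing coefficients gives $\sigma_{-1}\ge1$ and $\sigma_0\ge a_1-1$. Thus $S(1)>0$.
- If $|k|\ge2$, let $z_0$ be a primitive $|k|$-th root of unity. Then $S(z_0)=0$, so $\sum_l\sigma_l(1-\operatorname{Re}z_0^l)=S(1)\le0$. Hence $\sigma$ is supported on $k\mathbb Z$. It follows that $S(z_0z)=S(z)$ and therefore $A(z_0z)=A(z)$, contrary to $a_1>0$. ∎

Fix $N\ge2$ as in Lemma 6, so large that $\sum_{i\ge1}a_{iN}<1/4$. Let $E$ be the affine space of vectors indexed by $\mathbb Z_N$ whose coordinates sum to one.

**Lemma 7.** *There are finitely many masses $\mu_j>0$ and linear forms $\ell_j$, spanning the dual space and non-zero at every $e_t$, such that the map*

$$T(\mathbf x_1,\mathbf x_2,\dots)=\arg\min_{\mathbf x\in E}\sum_j\mu_j\,\ell_j(\mathbf x)^2\prod_{i\ge1}|\ell_j(\mathbf x_i)|^{-2a_i}$$

*satisfies $T=e_t$ and $\sum_i\|\partial T/\partial\mathbf x_i\|<1/2$ at $(e_{t-1},e_{t-2},\dots)$, for every $t\in\mathbb Z_N$.*

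*Proof.* Write $m_{jt}=\mu_j\prod_i|\ell_j(e_{t-i})|^{-2a_i}$. The normal equations for $T=e_t$ are

$$\sum_jm_{jt}\ell_j(e_t)\ell_j(e_{t'})=\sum_jm_{jt}\ell_j(e_t)^2=:\Omega_t\qquad(t'\ne t).\tag{9}$$

For $l\ne k$, $R>1$ and $|\chi|<1$, define a block $\mathcal B(l,k,R,\chi)$ as follows. Multiply $u$ from Lemma 6 by a positive constant so that $r_t=e^{u_t/2}$ satisfies $r_k/r_l=R$, and put $v=u-Au$. For each $\epsilon\in\{\pm1\}^{\mathbb Z_N}$, the block contains

$$\ell_\epsilon(\mathbf x)=\sum_t\epsilon_tr_tx_t\quad\text{with mass}\quad2^{-N}(1+\chi\epsilon_l\epsilon_k)e^{-v_l}.$$

Then $m_{\epsilon t}=2^{-N}(1+\chi\epsilon_l\epsilon_k)\,\omega_t/r_t^2$, where $\omega_t=e^{v_t-v_l}\le1$ and $\omega_l=1$.

Summing over the signs, we see that the block contributes $\omega_t$ to $\Omega_t$. To the left-hand side of (9) it contributes $\chi R$ if $(t,t')=(l,k)$, $\chi\omega_k/R$ if $(t,t')=(k,l)$, and zero otherwise.

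For every ordered pair $(l,k)$, take the two blocks $\mathcal B(l,k,R_0,\chi_{lk})$ and $\mathcal B(l,k,R,0)$, where $R_0=2N^2+1$ and $R$ will be large. The numbers $\Omega_t$ are less than $2N^2$ and do not depend on the $\chi_{lk}$. Equations (9) become

$$R_0\chi_{lk}+b_{lk}\chi_{kl}=\Omega_l,\qquad0<b_{lk}\le1/R_0.$$

This system is diagonally dominant, and its solution satisfies $\max|\chi_{lk}|\le\max_t\Omega_t/(R_0-1)<1$. So (9) holds with positive masses for every $R$.

Differentiating the normal equations gives $\partial T/\partial\mathbf x_i=2a_iH_t^{-1}J_{t,t-i}$, where, on the space $E_0=\{\mathbf x:\sum_tx_t=0\}$,

$$H_t=\sum_jm_{jt}\,\ell_j\otimes\ell_j,\qquad J_{t,t'}=\sum_jm_{jt}\frac{\ell_j(e_t)}{\ell_j(e_{t'})}\,\ell_j\otimes\ell_j.$$

Clearly $J_{t,t}=H_t$. For $t'\ne t$, a block with $\chi=0$ contributes exactly $\omega_t(x_ty_{t'}+x_{t'}y_t)$ to $J_{t,t'}(\mathbf x,\mathbf y)$. The blocks with parameter $R_0$ have fixed forms and bounded masses. Hence $J_{t,t'}$ stays bounded as $R\to\infty$.

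On the other hand, the blocks $\mathcal B(t,k,R,0)$ give, for $\mathbf x\in E_0$,

$$H_t(\mathbf x,\mathbf x)\ge R^2\sum_{k\ne t}x_k^2\ge R^2\|\mathbf x\|_2^2/N.$$

Therefore $\sum_i\|\partial T/\partial\mathbf x_i\|\le2\sum_ia_{iN}+O(R^{-2})<1/2$ for large $R$. ∎

### A.3 Proofs of Proposition 3 and Corollary 4

A *system* is a finite-dimensional affine space $V$ with finitely many masses $\mu_j>0$ and affine functions $\ell_j$ that jointly separate points. It defines the recursion

$$\mathbf x^{(l)}=T_l(\mathbf x^{(1)},\dots,\mathbf x^{(l-1)})=\arg\min_{\mathbf x\in V}\sum_j\mu_j\ell_j(\mathbf x)^2\prod_{i=1}^{l-1}\big(\ell_j(\mathbf x^{(l-i)})^2+\delta_{l-i}\big)^{-a_i}.$$

Consider a norm, a radius $r$, an integer $M$, and centers $\mathbf c_l$ that are $N$-periodic for $l>M$. Assume that the closed $r$-balls around $\mathbf c_{M+1},\dots,\mathbf c_{M+N}$ are disjoint. The *tube* consists of the histories with $\|\mathbf x^{(k)}-\mathbf c_k\|\le r$ for all $k$. We call the recursion of a system, or the recursion (1)–(2), *trapped* if for some such choice:

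- **(T1)** its iterates satisfy $\|\mathbf x^{(l)}-\mathbf c_l\|<r$ for $l\le M$;
- **(T2)** $\sup_{l>M}\|T_l(\mathbf c_1,\dots,\mathbf c_{l-1})-\mathbf c_l\|<r/2$;
- **(T3)** the supremum of $\sum_{k<l}\|\partial T_l/\partial\mathbf x^{(k)}\|$ over $l>M$ and the tube is less than $1/2$.

*Being trapped is stable.* Each $T_l$ is a weight map followed by a smooth least squares solution map. On the tube, uniformly in $l$, the weights stay in a compact subset of $(0,\infty)$. Their derivatives in $\mathbf x^{(l-i)}$ are $O(a_i)$, and are Lipschitz in the history, for the supremum norm, with constant $O(a_i)$. So (T1)–(T3) survive perturbations of the solution map that are small enough in $C^1$ on compact sets.

*A trapped recursion approaches a cycle of minimal period $N$.* By induction and the mean value inequality, its iterates stay in the tube. As $l\to\infty$, the influence of any fixed initial segment on $T_l$ and its derivatives vanishes. The limiting map uses the infinite product and $\delta_\star$. By (T2) and (T3), it defines a $\frac12$-contraction of the set of $N$-periodic sequences lying in the $N$ balls into itself. Let $\bar{\mathbf x}$ be the fixed point. Its minimal period is $N$ because the balls are disjoint.

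Fix $L>M$. Replacing $\mathbf x^{(k)}$ by $\bar{\mathbf x}^{(k)}$ for all $k\ge L$ turns $T_l$ into $\bar{\mathbf x}^{(l)}+o(1)$, and changes it by at most $\frac12\sup_{k\ge L}\|\mathbf x^{(k)}-\bar{\mathbf x}^{(k)}\|$. Letting $l\to\infty$ and then $L\to\infty$ shows that $\limsup_l\|\mathbf x^{(l)}-\bar{\mathbf x}^{(l)}\|$ is at most half of itself, hence zero.

It now suffices to find one data set for which (1)–(2) is trapped.

*Step 1: smoothing and truncation.* Take the forms of Lemma 7. Choose $r<1/4$ so that none of them vanishes within distance $r$ of any $e_t$, and so that the derivative bound holds uniformly for histories within distance $r$ of the cycle.

Multiply all forms by a large $\nu_0$. Up to a factor common to all terms, this amounts to dividing the schedule by $\nu_0^2$. For $l>M$, the log-weights then differ from those of Lemma 7 by $O(\nu_0^{-2}+\sum_{i>M}a_i)$, and their derivatives in $\mathbf x^{(l-i)}$ by $O(a_i\nu_0^{-2})$. So (T2) and (T3) hold with the centers $e_l$ for large $\nu_0$ and $M$. For a kernel of finite length $m$ we take $M=m$, so that $a_M>0$ in all cases.

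Enlarge the space to $V=E\times\mathbb R^M$, with points $(\mathbf x,\mathbf y)$, and add the functions $y_k-\frac12$ with unit masses. The $\mathbf y$-component of $T_l$ is constant, and the $\mathbf x$-component ignores past values of $\mathbf y$. Thus (T2) and (T3) hold for any norm $\|\mathbf x\|_2+K\|\mathbf y\|_2$, with the centers $(e_l,\frac12\mathbf 1)$ for $l>M$ and $(e_l,\boldsymbol\zeta_l)$ for $l\le M$. The vectors $\boldsymbol\zeta_l$ are still arbitrary.

*Step 2: reaching the tube.* We add functions that dominate the first $M$ iterations and are negligible afterwards.

The numbers $d_l=1+2\sum_{i<l}a_id_{l-i}$ increase strictly, by induction. So the functions $\kappa\mapsto\kappa^{d_l}/(1+\kappa^{d_l})$ are linearly independent, as their orders at $\kappa=0$ differ. Choose $\kappa_1,\dots,\kappa_M>0$ such that the vectors

$$\boldsymbol\zeta_l=\big[\kappa_k^{d_l}/(1+\kappa_k^{d_l})\big]_{k=1}^M,\qquad l=1,\dots,M,$$

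form a basis. Let a hat denote deletion of the coordinate with index $0$, and define a linear map $\mathbf Q$ by $\mathbf Q\boldsymbol\zeta_l=\hat e_l$. The *starting system* on $V$ consists of

- $y_k$ with mass $1$ and $1-y_k$ with mass $\kappa_k$, for $k=1,\dots,M$;
- $1\pm\varepsilon(\hat{\mathbf x}-\mathbf Q\mathbf y)_t$ with unit masses, for $t=1,\dots,N-1$.

Take $K$ so large and $\varepsilon>0$ so small that none of these functions vanishes on the balls of the tube.

Run this system alone, with all $\delta_l$ replaced by zero. It decouples in the coordinates $(\hat{\mathbf x}-\mathbf Q\mathbf y,\mathbf y)$. By symmetry, $\hat{\mathbf x}=\mathbf Q\mathbf y$ at every step. The odds $o_l=y_k^{(l)}/(1-y_k^{(l)})$ satisfy $o_l=\kappa_k\prod_{i<l}o_{l-i}^{2a_i}$, so $o_l=\kappa_k^{d_l}$. Its first $M$ iterates are therefore exactly the centers $(e_l,\boldsymbol\zeta_l)$.

Put $\alpha_l=\sum_{i<l}a_i$, and choose $b$ with $\alpha_M<b<\alpha_{M+1}$. Join the starting system to that of Step 1, multiplying its functions by $\nu$ and its masses by $\nu^{2b-2}$. Its terms in iteration $l$ then equal $\nu^{2(b-\alpha_l)}$ times the original terms with the schedule divided by $\nu^2$.

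Let $\nu\to\infty$. For $l\le M$ this factor tends to infinity, so by induction the first $M$ iterates tend to their centers. For $l>M$ it tends to zero uniformly, so (T2) and (T3) are retained. The joint system is trapped for large $\nu$.

*Step 3: a regression problem.* By stability we may take the masses rational, and after a common rescaling, integral. Repeating each function accordingly makes all masses equal to one. The map $(\ell_1,\dots,\ell_p)$ identifies $V$ with an affine subspace $\mathcal L\subset\mathbb R^p$. Two coordinates are $\nu y_1$ and $\nu(1-y_1)$, so $\mathbf 0\notin\mathcal L$. The recursion now consists of (1) and the minimization of $\sum_jw_j\beta_j^2$ over $\mathcal L$.

Let $\mathbf P$ be the orthogonal projection onto the normal space of $\mathcal L$. Extend the norm to $\mathbb R^p$ by $\|(\mathbf I-\mathbf P)\boldsymbol\xi\|+K'\|\mathbf P\boldsymbol\xi\|_2$. Every history in the enlarged tube lies within Euclidean distance $r/K'$ of one in the old tube. The norm of the derivative at lag $i$ therefore increases by at most $O(a_i/K')$. For large $K'$, the recursion is trapped in $\mathbb R^p$.

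Let $\boldsymbol\beta_0$ be the point of $\mathcal L$ nearest to the origin, let $\mathbf v=\boldsymbol\beta_0/\|\boldsymbol\beta_0\|_2$, and put

$$\mathbf X=\tau(\mathbf P+\mathbf v\mathbf v^\top),\qquad\mathbf Y=\mathbf X\boldsymbol\beta_0.$$

Note that $\mathbf P\mathbf v=\mathbf v$. With $\mathbf W=\operatorname{diag}(\mathbf w)$, the normal equations of (2) are equivalent to

$$(\mathbf I-\mathbf P)\mathbf W\boldsymbol\beta=\mathbf 0,\qquad(\mathbf P+3\mathbf v\mathbf v^\top)(\boldsymbol\beta-\boldsymbol\beta_0)+\tau^{-2}\lambda\mathbf P\mathbf W\boldsymbol\beta=\mathbf 0.$$

At $\tau^{-2}=0$ this system is non-singular and describes the minimization over $\mathcal L$. So the solution maps converge in $C^1$ on compact sets of positive weights as $\tau\to\infty$. By stability, (1)–(2) is trapped for a large $\tau$, and then also for all nearby data. This proves Proposition 3.

For Corollary 4, multiply all functions by $\rho=1/\|\boldsymbol\beta_0\|_2$ and the schedule by $\rho^2$ before choosing $\tau$. The recursion on $V$ is unchanged, and now $\boldsymbol\beta_0=\mathbf v$. This is the leading eigenvector of $\mathbf X^\top\mathbf X=\tau^2(\mathbf P+3\mathbf v\mathbf v^\top)$, and its eigenvalue is simple.

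Multiply $\mathbf X$ from the left by a $(p+1)\times p$ matrix with centered orthonormal columns. This centers $\mathbf X$ and preserves $\mathbf X^\top\mathbf X$. A simple eigenvector depends continuously on the matrix up to sign, and changing that sign only negates the iterates. Stability completes the proof. ∎
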